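# The Round Complexity of Distributed Semi-Supervised Linear and Logistic Regression with Small Local Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled data are known to speed up distributed Newton-type estimation of generalized linear models. We ask how many rounds of communication they can save when every protocol is allowed. There are $m$ machines with $n$ i.i.d. labeled observations each, in dimension $p$. The master holds $n^*$ covariates, and each worker sends $b\gtrsim p\log p$ bits per round. We assume $n\le p^{1-\varepsilon}$ and $p^{1+\varepsilon}\le N=mn\le p^{1/\varepsilon}$, and put $M=n^*+mb/p\le N$. For well-conditioned linear and logistic regression with an unknown sub-Gaussian design, we prove that the least number $T^*$ of rounds giving the nearly pooled risk $p\log p/N$ satisfies

$$T^*+1\asymp \frac{\log(N/p)}{\log(2+M/p)},$$

provided that $M$ lies outside a polylogarithmic window around $p$. Inside the window our bounds differ by a factor $\log\log p$. If $n\le\sqrt p$ and $M/p$ exceeds every power of $\log p$, the leading constant is one and is attained by a version of the semi-supervised distributed approximate Newton method. The main contribution is the lower bound. It allows arbitrary messages and local computation, and the total communication may be far larger than $p^2$ bits.

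**Keywords:** Distributed Learning, Semi-supervised Learning, Round Complexity, Minimax Lower Bound

## 1. Introduction

Every round of a distributed estimation procedure forces the machines to synchronize, so much work has gone into using few rounds. The distributed approximate Newton method (DANE) of Shamir et al. (2014) preconditions the global gradient with a local Hessian. Its statistical theory was developed by Jordan et al. (2019) and Fan et al. (2023). Hendrikx et al. (2020) studied preconditioning with a sample stored at the server.

Tu, Liu and Mao (2024) used the fact that the Hessian of a generalized linear model (GLM) does not involve the labels. Their semi-supervised method, SSDANE, builds the preconditioner from $n^*$ mostly unlabeled covariates. Under their conditions, each round multiplies the leading optimization term in the squared error by about $p/n^*$. This holds even when a machine has fewer labeled observations than parameters. To show that the gain is real, they proved a lower bound for one step of their own estimator. That bound leaves two questions open. Could a different protocol save the same rounds without unlabeled data? Could it save more with them?

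The lower bounds we know of do not answer these questions. Those of Zhang et al. (2013), Braverman et al. (2016), Barnes and Özgür (2019) and Barnes et al. (2020) concern the number of bits. Dagan and Feldman (2020) separate one round from many. The multi-round bounds of Arjevani and Shamir (2015) and Lee et al. (2015) restrict the operations of the machines. Those of Braverman et al. (2020) and Dereziński et al. (2026) concern matrix-vector oracles.

The closest result is the unrestricted bound of Arjevani and Shamir (2015, Theorem 3). It covers one round with fewer than a constant times $p^2$ bits, and its local objectives do not come from i.i.d. data. They asked for unrestricted bounds for several rounds.

In this paper, we answer both questions for linear and logistic regression when $n\le p^{1-\varepsilon}$ and $p^{1+\varepsilon}\le N\le p^{1/\varepsilon}$. The answer depends on the unlabeled sample and the bandwidth only through

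$$M=n^*+\frac{mb}{p}. \tag{1}$$

We prove that every protocol with $T\le\log p$ rounds has worst-case risk at least

$$\frac1{50}\Big(\frac{p}{4\max\{M,p\}\log^{14}p}\Big)^{kT+1}.$$

Here $k$ depends only on $\varepsilon$, and $k=1$ if $n\le\sqrt p$ and $b\ge p$. When a worker can send a gradient in each round, this has three consequences.

- Without unlabeled data, and with slightly fewer than $p^2$ bits per round in total, $\Theta(\log p)$ rounds are necessary and sufficient, although the condition number is bounded.
- When $p\log^3p\le M\le N$, SSDANE with forwarded covariates uses the optimal number of rounds, up to a constant factor and one additional round.
- Unlabeled data and bandwidth are interchangeable. Up to logarithms, one unlabeled covariate is worth $p$ bits per round.

The difficulty in the lower bound is that all machines observe the same unknown covariance matrix. Their inputs are strongly dependent, and together they determine this matrix to polynomial accuracy. Our argument tolerates any polynomial number of such machines.

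Section 2 defines the protocols and the algorithm. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. The positive part of the largest eigenvalue is $\lambda^+_{\max}$. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries.

## 2. Methodology

### 2.1 Distributed Semi-Supervised Protocols

Given $X\in\mathbb R^p$, the label $Y$ has density

$$\exp\big\{(YX^{\rm T}\beta^*-\psi(X^{\rm T}\beta^*))/c(\sigma)\big\} \tag{2}$$

with respect to a base measure. The function $\psi$ is known, and the law of $X$ is unknown. Each of the machines $\mathcal H_1,\dots,\mathcal H_m$ holds $n$ labeled pairs. The master $\mathcal H_1$ also holds $n^*-n\ge0$ unlabeled covariates. All observations are independent, and $N=mn$.

In each round of a *protocol*, the master broadcasts an arbitrary message. The workers then reply simultaneously with at most $b$ bits each. A reply may be any measurable function of the worker's data, all earlier messages, and public and private randomness. After $T$ rounds the master outputs $\widehat\beta$.

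For the class $\mathcal C$ of distributions specified in Section 3, define

$$\mathcal R_T=\inf_{T\text{-round protocols}}\ \sup_{\mathcal C}\ \mathbb E|\widehat\beta-\beta^*|^2,\qquad T^*=\min\Big\{T\ge0:\mathcal R_T\le\frac{p\log p}{N}\Big\}.$$

### 2.2 SSDANE with Forwarded Covariates

Let $\mathcal L_j(\beta)$ be the average of $\psi(X^{\rm T}\beta)-YX^{\rm T}\beta$ over the labeled data on $\mathcal H_j$, and let $\mathcal L=m^{-1}\sum_j\mathcal L_j$. We run the iteration of Tu et al. (2024) on a ball of radius $R$. Spare bandwidth is used to send covariates to the master, as suggested by Hendrikx et al. (2020).

Each number sent by a worker is clipped to $[-p^a,p^a]$ and rounded to a multiple of $p^{-a}$, where $a=10+1/\varepsilon$. A vector then costs $b_0=O(p\log p)$ bits.

**Algorithm 1** (for $b\ge2b_0$).

1. Set $\widehat\beta^{(0)}=0$. In round 1, along with its gradient, each worker sends $\min\{n,\lfloor b/b_0\rfloor-1\}$ covariates.
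2. The master lets $\Phi(\beta)$ be the average of $\psi(X^{\rm T}\beta)$ over these covariates and $\min\{n^*,N\}$ of its own.
3. In round $t=1,\dots,T$, the master broadcasts $\widehat\beta^{(t-1)}$. It averages the rounded gradients $\nabla\mathcal L_j(\widehat\beta^{(t-1)})$ into $g_t$ and sets

$$\widehat\beta^{(t)}=\operatorname*{argmin}_{|\beta|\le R}\big\{\Phi(\beta)-\langle\nabla\Phi(\widehat\beta^{(t-1)})-g_t,\beta\rangle\big\}.$$

Replacing $\Phi$ by a constant multiple of $|\beta|^2$ gives projected gradient descent.

## 3. Theoretical Results

Fix $\psi$ and constants $R,K\ge4$ and $\rho>0$. The class $\mathcal C$ consists of all laws of the form (2) that satisfy Assumptions 1–3.

**Assumption 1.** $|\beta^*|\le R$, and $\mathbb E\{\psi''(X^{\rm T}\beta)XX^{\rm T}\}\succeq\rho I$ whenever $|\beta|\le R$.

**Assumption 2.** $\mathbb E\exp\{(X^{\rm T}v)^2/K^2\}\le2$ for every unit vector $v$, and $c(\sigma)\le K$.

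**Assumption 3.** $0\le\psi''\le K$ and $|\psi'''|\le K$.

The sample sizes are restricted as follows.

**Assumption 4.** For a fixed $\varepsilon\in(0,1/2]$, we have $n\le p^{1-\varepsilon}$ and $p^{1+\varepsilon}\le N\le p^{1/\varepsilon}$.

The constants $c,C$ depend only on $(\psi,R,K,\rho,\varepsilon)$. Throughout, $p$ is sufficiently large in terms of these quantities.

### 3.1 Convergence Rate of the Algorithm

**Theorem 1.** *Suppose Assumptions 1–4 hold and $b\ge2b_0$. If $M\ge p\log^3p$, then Algorithm 1 satisfies*

$$\mathbb E|\widehat\beta^{(T)}-\beta^*|^2\le C\Big\{\frac pN+\Big(\frac{Cp\log^2p}{\min\{M,N\}}\Big)^T\Big\}.$$

*For every $M$, projected gradient descent with a small constant step size has risk at most $C(p/N+e^{-cT})$.*

This follows from the usual analysis of statistical preconditioning, and we claim no new idea in it. We include a proof because the theorem of Tu et al. (2024) requires $n^*\gg p^{3/2}$ and an accurate initial estimator.

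### 3.2 Lower Bounds for Two Examples

We now consider linear regression, $\psi(x)=x^2/2$, and logistic regression, $\psi(x)=\log(1+e^x)$. We take $\rho\le\rho_0(R)$ for a sufficiently small positive constant $\rho_0(R)$.

**Theorem 2.** *In either model, suppose Assumption 4 holds and $0\le T\le\log p$. Then*

$$\mathcal R_T\ge\tfrac1{50}\,\kappa^{-L}$$

*in each of the following cases, where $k=\lfloor1/\varepsilon\rfloor+1$.*

*(i) For all $n^*$ and $b$, with $\kappa=4\max\{1,M/p\}\log^{14}p$ and $L=kT+1$.*

*(ii) If $M\le p/\log^{23}p$, with $\kappa=144$ and $L=kT+1$.*

*(iii) If $n\le\sqrt p$ and $b\ge p$, with $\kappa$ as in (i) and $L=T+1$.*

**Remark 3.** The proof gives the master's whole sample, with all $n^*$ labels, to every machine. The bound therefore also covers unlabeled data stored on several machines, as in the SSDANE-Avg method of Tu et al. (2024). In that case $n^*-n$ is the total number of unlabeled covariates. In the linear model, the hard distributions are jointly Gaussian.

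We outline the proof. The hard covariance matrix is block tridiagonal, with independent Gaussian blocks $W_1,\dots,W_L$. The last block of $\beta^*$ is nearly parallel to $W_L\cdots W_1v_1$ for a fixed vector $v_1$. This chains the random-matrix construction that Arjevani and Shamir (2015) used for one round. It is a continuous form of pointer chasing (Nisan and Wigderson, 1993).

We remove the matrices one at a time. Each machine is made to report a random sample of the directions in which its messages are informative about $W_t$. If $v$ is far from the span of the reported directions, we show that $W_tv$ cannot be located. A reported direction lies in the span of $n$ known vectors, so it takes only $O(n\log p)$ bits to name. The reports are therefore polynomially shorter than the messages they describe. In the last round only the reports need to be sent, and after $k$ removals this round is short enough to be dropped.

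### 3.3 The Optimal Number of Rounds

**Theorem 4.** *Consider either model of Section 3.2. Suppose Assumption 4 holds, $b\ge2b_0$ and $M\le N$. Put*

$$T_0=\frac{\log(N/p)}{\log(2+M/p)}.$$

*(a) If $M\ge p\log^3p$ or $M\le p/\log^{23}p$, then $cT_0\le T^*+1\le CT_0$.*

*(b) For the remaining values of $M$, we have $c\log p/\log\log p\le T^*\le C\log p$.*

*(c) If $n\le\sqrt p$ and $\log(M/p)/\log\log p\to\infty$, then $|T^*-T_0|\le1+o(T_0)$ as $p\to\infty$.*

For example, take $m=n=p^{3/4}$ and $b=2b_0$. Every supervised protocol then needs order $\log p$ rounds. With $p^{1+\alpha}$ unlabeled covariates, for a fixed $\alpha\in(0,1/2]$, order $1/\alpha$ rounds suffice. Thus no choice of messages can replace the unlabeled data.

If instead $n=\sqrt p$, $m=p$ and $n^*=p^{1+\alpha}$, part (c) shows that $T^*$ is within $1+o(1)$ of $1/(2\alpha)$.

## 4. Concluding Remarks and Future Study

We have determined the order of the number of rounds in distributed semi-supervised linear and logistic regression with small local samples, outside a polylogarithmic window for $M$. Three questions remain. The first is to close the $\log\log p$ gap inside that window. The second is to find the leading constant when $n>\sqrt p$. The third is to treat $n$ of order $p$ or larger. The answer must change there for Gaussian linear models, since averaging local least squares estimators attains the pooled rate in one round once $n\ge2p+2$.

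## Appendix

Appendices A, B and C prove Theorems 1, 2 and 4, respectively.

## Appendix A. Proof of the Result in Section 3.1

**Proof of Theorem 1.** The function $\Phi$ uses $\nu$ independent covariates, where $c\min\{M,N\}/\log p\le\nu\le2N$. In particular, $\nu\ge cp\log^2p$. Let $H(\beta)=\mathbb E\{\psi''(X^{\rm T}\beta)XX^{\rm T}\}$.

The covariates and labels are sub-Gaussian. With probability at least $1-1/N$, all those used satisfy $|X_i|\le p$ and $|Y_i|\le p^2$. On this event nothing is clipped, the Hessians are $Cp^3$-Lipschitz in $\beta$, and rounding changes $\nabla^2\Phi$ by at most $Cp^{3-a}$.

For fixed $\beta$ and a fixed unit vector $v$, the variable $\psi''(X^{\rm T}\beta)(X^{\rm T}v)^2$ is sub-exponential. Apply Bernstein's inequality over a $p^{-a}$-net of the ball and a $1/4$-net of the sphere. There are $\exp(O(p\log p))$ pairs of net points. Hence, with probability at least $1-2/N$,

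$$\sup_{|\beta|\le R}\big\{\|\nabla^2\Phi(\beta)-H(\beta)\|+\|\nabla^2\mathcal L(\beta)-H(\beta)\|\big\}\le\gamma:=C\sqrt{\frac{p\log p}{\nu}}\le\frac\rho4 .$$

Write $\Delta_t=\widehat\beta^{(t)}-\beta^*$. Strong convexity and the optimality condition for $\widehat\beta^{(t)}$ give

$$\tfrac\rho2|\Delta_t|^2\le\langle\nabla\Phi(\widehat\beta^{(t)})-\nabla\Phi(\beta^*),\Delta_t\rangle\le\langle\nabla\Phi(\widehat\beta^{(t-1)})-\nabla\Phi(\beta^*)-g_t,\Delta_t\rangle .$$

Therefore $|\Delta_t|\le(2/\rho)(\gamma|\Delta_{t-1}|+E)$, where $E=|\nabla\mathcal L(\beta^*)|+p^{1/2-a}$. Iterating gives $|\Delta_T|\le R(2\gamma/\rho)^T+4E/\rho$. We have $\mathbb E E^2\le Cp/N$, and the exceptional event contributes at most $8R^2/N$ to the risk. This proves the first claim.

The concentration bound for $\nabla^2\mathcal L$ alone does not involve $M$. It gives $(\rho/2)I\preceq\nabla^2\mathcal L\preceq CI$ on the ball. Projected gradient descent then satisfies $|\Delta_t|\le(1-c)|\Delta_{t-1}|+CE$, which proves the second claim. ∎

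## Appendix B. Proof of the Result in Section 3.2

### B.1 Two matrix inequalities

Part (a) below is a self-normalized inequality of the type in Delyon (2009) and Howard et al. (2020). Part (b) is a form of spectral sparsification by sampling (Spielman and Srivastava, 2011).

**Lemma 5.** *(a) If $F_j$ are independent, centered, square-integrable symmetric $d\times d$ matrices, then*

$$\mathbb E\lambda^+_{\max}\Big(\sum_j(F_j-F_j^2-\mathbb EF_j^2)\Big)\le\log(1+d).$$

*(b) If $g_l\in\mathbb R^d$, $|g_l|\le1$, and $\chi_l\sim{\rm Poisson}(q_l)$ are independent, then*

$$\mathbb E\lambda^+_{\max}\Big(\sum_l(q_l/2-\chi_l)g_lg_l^{\rm T}\Big)\le\log(1+d).$$

**Proof.** For independent symmetric matrices $S_j$, Lemma 3.4 of Tropp (2012) states that

$$\mathbb E\operatorname{tr}\exp\Big(\sum_jS_j\Big)\le\operatorname{tr}\exp\Big(\sum_j\log\mathbb Ee^{S_j}\Big).$$

The scalar inequality $e^{x-x^2}\le1+x+x^2$ gives $\log\mathbb Ee^{F_j-F_j^2}\preceq\mathbb EF_j^2$. For $g_l\neq0$,

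$$\log\mathbb Ee^{-\chi_lg_lg_l^{\rm T}}=-q_l(1-e^{-|g_l|^2})\,g_lg_l^{\rm T}/|g_l|^2\preceq-q_lg_lg_l^{\rm T}/2 .$$

In both parts, treat the deterministic term as one more summand. The full sum $S$ then has $\mathbb E\operatorname{tr}e^S\le d$. Since $\lambda_{\max}^+(S)\le\log(1+\operatorname{tr}e^S)$, Jensen's inequality completes the proof. ∎

### B.2 A communication game

Let $k$ and $L$ be as in Theorem 2. In cases (i) and (iii), put $\bar M=\max\{M,p\}$ and $\tau^2=p/(\bar M\log^{14}p)$. In case (ii), put $\bar M=p/\log^{23}p$ and $\tau=1/6$. Define

$$d=\Big\lfloor\frac p{L+1}\Big\rfloor,\qquad s=\bar M\log^5p,\qquad h=\max\{s,\sqrt{sd}\},\qquad\delta=\tau\log p .$$

In all cases $\kappa=4/\tau^2$, $\tau\le1/6$, and

$$L\le C\log p,\qquad d\ge\max\{n,cp/\log p\},\qquad mb\le p\bar M,\qquad\delta^2h\le p/\log^7p. \tag{3}$$

For $1\le t\le L$, fix matrices $G_{0,t}\in\mathbb R^{d\times n^*}$ and $G_{1,t},\dots,G_{m,t}\in\mathbb R^{d\times n}$, known to everyone, such that

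$$\|G_{0,t}\|^2\le9\max\{n^*,d\},\qquad\max_{j\ge1}\|G_{j,t}\|^2\le9d,\qquad\Big\|\sum_{j\ge1}G_{j,t}G_{j,t}^{\rm T}\Big\|\le9N. \tag{4}$$

Let $V_{0,t}$ be the column space of $G_{0,t}$ in case (ii), and $\{0\}$ otherwise. Then $\dim V_{0,t}\le d/\log^2p$, and

$$|G_{0,t}^{\rm T}\xi|^2\le9h\quad\text{whenever }\xi\perp V_{0,t}\text{ and }|\xi|\le1. \tag{5}$$

*Layer $t$* consists of a $d\times d$ matrix $W_t$ with independent $\mathcal N(0,1/d)$ entries, and the observations

$$D_{j,t}=\delta W_tG_{j,t}+Z_{j,t},\qquad0\le j\le m .$$

The $Z_{j,t}$ are standard Gaussian, and all the matrices $W_t$ and $Z_{j,t}$ are independent.

In the *$t$-layer game*, player $j\ge1$ sees $D_{j,1},\dots,D_{j,t}$, and $D_{0,1},\dots,D_{0,t}$ are public. The players may use public and private randomness independent of these layers. In each round they simultaneously publish finite words, possibly empty, over an alphabet of at most $d$ letters. The output is a subspace of $\mathbb R^d$ determined by the public information.

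A round has *load* $(u,\bar u)$ if the expected sum of the word lengths is at most $u$ and their expected maximum is at most $\bar u$. It is *light* if it has a load with

$$u\le s\qquad\text{or}\qquad(\bar u+1)N\le ds .$$

**Lemma 6 (Removing a layer).** *There is a number $\vartheta=Cn\log^2p/s$ with the following property. Let $\mathcal P$ be a protocol for the $t$-layer game with at most $d-2$ letters and output $V$. Suppose it has $T'\le T$ rounds with loads $(u_r,\bar u_r)$, where $1\le u_r\le2p\bar M$, followed by one light round. Let $v$ be a unit vector determined by $W_1,\dots,W_{t-1}$.*

*Then there is a $T'$-round protocol $\mathcal P'$ for the $(t-1)$-layer game, with two more letters and output $V'$, such that:*

*(a) Each round $r<T'$ has load $(u_r+\vartheta u_r,\ \bar u_r+\vartheta(\bar u_r+s))$. Round $T'$ has load $(\vartheta u_{T'},\ \vartheta(\bar u_{T'}+s))$.*

*(b) $\mathbb E\dim V'\le Cd/\log^2p$, and $V'=V_{0,t}$ if $T'=0$.*

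*(c) $\mathbb E\operatorname{dist}^2(W_tv,V)\ge\mathbb E\operatorname{dist}^2(v,V')-2\,\mathbb E\dim V/d-C/\log^2p$.*

Since $s\ge p/\log^{18}p$ and $k\varepsilon>1$, any such $\vartheta$ satisfies

$$\vartheta^k\le1/p,\qquad(1+\vartheta)^L\le2. \tag{6}$$

**Proof.** We drop the index $t$. Sums over $j$ run from $1$ to $m$. Let $\mathcal F$ be the $\sigma$-field generated by layers $1,\dots,t-1$ and the public randomness of $\mathcal P$. Every rule of player $j$ below may also depend on its own observations in those layers, on all public observations, and on this public randomness. We suppress that dependence.

**Step 1: Splitting the noise.** Put $J=T'(k+1)+1\le C\log p$. Let $\zeta_{j,0},\dots,\zeta_{j,J}$ be independent standard Gaussian $d\times n$ matrices. Represent $Z_j$ as $J^{-1/2}\sum_{l=1}^J\zeta_{j,l}$, and define

$$D_j^{(i)}=\delta WG_j+J^{-1/2}\sum_{l=i}^J\zeta_{j,l},\qquad1\le i\le J+1 .$$

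Thus $D_j^{(1)}=D_j$, and $\zeta_{j,0}$ enters no observation.

We construct messages $a_{j,i}$ in steps $i=1,\dots,J$. Round $r$ of $\mathcal P$ is played at step $i_r=(r-1)(k+1)+1$. For $r\le T'$, it is followed by $k$ *report steps*. Step $i_r$ and its report steps form *block $r$*. The construction obeys the following rule.

> $(*)$ In block $r$, the message $a_{j,i}$ is drawn with fresh private randomness. Its law depends only on $D_j^{(i)}$, the earlier messages of player $j$, and the messages of rounds $1,\dots,r-1$ of $\mathcal P$.

We first define step $i_r$. For a transcript $\pi$, let $\ell_{j,r}(\pi;D)$ be the probability that player $j$ of $\mathcal P$, holding $D$, sends its first $r$ entries of $\pi$ when the other players follow $\pi$. Put $\ell_{j,0}=1$ and

$$\ell^{(i)}_{j,r}(\pi;D)=\mathbb E\,\ell_{j,r}\Big(\pi;D+J^{-1/2}\sum_{1\le l<i}\zeta_{j,l}\Big).$$

At step $i_r$, player $j$ draws its round-$r$ message with probabilities $\ell^{(i_r)}_{j,r}/\ell^{(i_r)}_{j,r-1}$, evaluated at $D_j^{(i_r)}$.

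Given $\mathcal F$, $W$, $Z_0$ and all $\zeta_{j,l}$ with $l\ge i_r$, the first $r$ rounds then have law $\prod_j\ell^{(i_r)}_{j,r}(\pi;D_j^{(i_r)})$. This follows by induction on $r$, by integrating out the $\zeta_{j,l}$ with $i_{r-1}\le l<i_r$. Hence $(W,v,V)$ has the same law as under $\mathcal P$, and the loads of the rounds are unchanged.

**Step 2: The reports.** Let $\mathcal G_i^-$ be generated by $\mathcal F$, $W$, $Z_0$, all $\zeta_{j,l}$ with $l>i$, and all messages before step $i$. Let $\mathcal G_i$ also include the messages of step $i$. With $\Psi_{j,i}=dI_n-\zeta_{j,i}^{\rm T}\zeta_{j,i}$, define

$$e_{j,i}=\mathbb E[\zeta_{j,i}-\zeta_{j,i-1}\mid\mathcal G_i],\qquad f_{j,i}=\mathbb E[\Psi_{j,i}-\Psi_{j,i-1}\mid\mathcal G_i],$$

$$Q_{j,i}=\frac{e_{j,i}^{\rm T}e_{j,i}}h+\frac{f_{j,i}^2+\mathbb E[f_{j,i}^2\mid\mathcal G_i^-]}{h^2}\ \succeq0 .$$

By $(*)$, the likelihood of the messages is a product over the players. So the tuples $(\zeta_{j,0},\dots,\zeta_{j,i})$ are independent over $j$, given either $\mathcal G_i^-$ or $\mathcal G_i$. The $j$-th tuple has the Gaussian law reweighted by the probability of player $j$'s messages.

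It follows that, in block $r$, the matrix $Q_{j,i}$ is a function of $D_j^{(i+1)}$, the messages of player $j$ up to step $i$, and rounds $1,\dots,r-1$ of $\mathcal P$.

Suppose step $i+1$ is a report step. Player $j$ takes a spectral decomposition $Q_{j,i}=\sum_lq_lx_lx_l^{\rm T}$ and draws independent $\chi_l\sim{\rm Poisson}(q_l)$. Let $\tilde x_l$ be a nearest point to $x_l$ in a fixed $d^{-1/2}$-net of the unit sphere of $\mathbb R^n$. For each $l$, the player sends $\chi_l$ copies of the name of $\tilde x_l$.

The net can be chosen with at most $(3\sqrt d)^n$ points. Names are therefore words of a fixed length $O(n\log p)$ in the two new letters. This rule obeys $(*)$, so the construction proceeds by induction on $i$.

**Step 3: The reports are short.** We claim that if step $i$ has load $(u,\bar u)$, then

$$\mathbb E\sum_j\operatorname{tr}Q_{j,i}\le\frac{C(u+1)\log p}s,\qquad\mathbb E\max_j\operatorname{tr}Q_{j,i}\le\frac{C(\bar u+1)\log p}s. \tag{7}$$

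The argument adapts the bound on Fisher information by message length in Barnes et al. (2020). Put

$$A_j=(\zeta_{j,i}-\zeta_{j,i-1})/\sqrt2,\qquad B_j=(\zeta_{j,i}+\zeta_{j,i-1})/\sqrt2,\qquad B=(B_j)_j .$$

Messages before step $i$ depend on $\zeta_{j,i-1}$ and $\zeta_{j,i}$ only through their sum. Given $(\mathcal G_i^-,B)$, each $A_j$ is therefore standard Gaussian, and the pairs $(A_j,a_{j,i})$ are independent over $j$. Since

$$\Psi_{j,i}-\Psi_{j,i-1}=-(A_j^{\rm T}B_j+B_j^{\rm T}A_j),$$

we also obtain that

$$\text{given }\mathcal G_i^-,\text{ the matrices }f_{1,i},\dots,f_{m,i}\text{ are independent and centered.} \tag{8}$$

Let $\bar A_j=\mathbb E[A_j\mid\mathcal G_i,B]$. Let $e^{-\iota_j}$ be the conditional probability, given $(\mathcal G_i^-,B)$, of the realized word $a_{j,i}$. Jensen's inequality gives $e^{-\iota_j}e^{\langle x,\bar A_j\rangle}\le e^{\|x\|_F^2/2}$ for every matrix $x$. Thus $\|\bar A_j\|_F^2\le2\iota_j$.

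Put $\lambda=\log(2dm)\le C\log p$. Summing over all words gives

$$\mathbb E\exp\{\iota_j-\lambda\operatorname{len}(a_{j,i})\}\le\sum_{l\ge0}d^le^{-\lambda l}\le1+1/m .$$

By Jensen's inequality,

$$\mathbb E\sum_j\iota_j\le\lambda u+1,\qquad\mathbb E\max_j\iota_j\le\lambda\bar u+\log(m+1). \tag{9}$$

Conditional Jensen's inequality also gives

$$\operatorname{tr}Q_{j,i}\le\mathbb E[\omega_j\mid\mathcal G_i]+\mathbb E[\omega_j\mid\mathcal G_i^-],\qquad\omega_j=\Big(\frac2h+\frac{4\|B_j\|^2}{h^2}\Big)\|\bar A_j\|_F^2 .$$

If $\|B_j\|\le3\sqrt d$, then $\omega_j\le76\iota_j/s$, because $h\ge s$ and $h^2\ge sd$. For the opposite event, recall that a standard Gaussian $d_1\times d_2$ matrix $G$ satisfies

$$\mathbb P(\|G\|>\sqrt{d_1}+\sqrt{d_2}+x)\le2e^{-x^2/2} \tag{10}$$

(Vershynin, 2010, Corollary 5.35). We have $\mathbb E[\|\bar A_j\|_F^2\mid B]\le nd$, and $m$ is polynomial in $p$. So the events $\|B_j\|>3\sqrt d$ contribute at most $1/s$ to $\mathbb E\sum_j\omega_j$. Together with (9), this proves (7).

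The number of names that player $j$ reports is Poisson with mean $\operatorname{tr}Q_{j,i}$. A Poisson variable $\chi$ with mean $q$ has $\mathbb Ee^{\chi-2q}\le1$. The expected maximum number of names is therefore at most $2\,\mathbb E\max_j\operatorname{tr}Q_{j,i}+\log m$. By (7), the report on a step with load $(u,\bar u)$ has load

$$\big(\vartheta_0(u+1),\ \vartheta_0(\bar u+s)\big),\qquad\vartheta_0=Cn\log^2p/s .$$

Set $\vartheta=4k\vartheta_0$. By induction, the $l$-th report in block $r$ has load $(\vartheta_0^lu_r+2\vartheta_0,\ 2\vartheta_0(\bar u_r+s))$. The $k$ reports together have load $(\vartheta u_r,\vartheta(\bar u_r+s))$. By (6), the last report has expected total length at most $2\bar M+1\le s$. Hence **every step is light or is followed by a report on it.**

**Step 4: The new protocol.** In $\mathcal P'$, the variables $W$, $Z_0$ and $\zeta_{j,l}$ are generated as public randomness. This is allowed because they are independent of layers $1,\dots,t-1$.

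By $(*)$, a player can generate all its messages of block $r$ once rounds $1,\dots,r-1$ of $\mathcal P$ are known. In round $r<T'$ it publishes their concatenation. In round $T'$ it generates the whole block but publishes only the reports. The final light round is omitted. The new letters distinguish the reports from the original words. This proves (a).

Let $V'$ be the span of $V_{0,t}$ and all vectors $G_j\tilde x$ with $\tilde x$ reported by player $j$. By (7), the expected total number of names is at most

$$CJ\,p\bar M\log p/s\le Cd/\log^2p. \tag{11}$$

This proves (b).

**Step 5: Unreported directions carry little information.** Let $\xi$ be the projection of $v$ onto the orthogonal complement of $V'$. Put

$$\widehat G_j=\frac{G_j}{3\sqrt d},\qquad\alpha_j=\widehat G_j^{\rm T}\xi,\qquad\mathcal Q_i=\sum_j\alpha_j^{\rm T}Q_{j,i}\alpha_j .$$

We show that $\mathbb E\mathcal Q_i\le C\log p$ for every $i$. By (4),

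$$\mathcal Q_i\le\min\Big\{\sum_j\operatorname{tr}Q_{j,i},\ \frac Nd\max_j\operatorname{tr}Q_{j,i}\Big\}.$$

For a light step, the claim now follows from (7).

Otherwise step $i$ is reported. Apply Lemma 5(b) conditionally on $\mathcal G_i$, to the vectors $\widehat G_jx_l$ of all players. Whenever $\chi_l\ge1$, we have

$$|\xi^{\rm T}\widehat G_jx_l|=|\xi^{\rm T}\widehat G_j(x_l-\tilde x_l)|\le d^{-1/2}.$$

Thus $\mathbb E\mathcal Q_i\le2\,\mathbb E(\text{number of names})/d+2\log(1+d)$, and (11) gives the claim. The dependence of $\xi$ on the messages is harmless, because Lemma 5 bounds a largest eigenvalue.

By (8), we may also apply Lemma 5(a) conditionally on $\mathcal G_i^-$, with $F_j=\widehat G_jf_{j,i}\widehat G_j^{\rm T}/h$. Here $F_j^2\preceq\widehat G_jf_{j,i}^2\widehat G_j^{\rm T}/h^2$. The definition of $Q_{j,i}$ then yields

$$\mathbb E\sum_j|e_{j,i}\alpha_j|^2\le Ch\log p,\qquad\mathbb E\sum_j\alpha_j^{\rm T}f_{j,i}\alpha_j\le Ch\log p. \tag{12}$$

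The $\sigma$-field $\mathcal G_J$ is generated by $\mathcal F$, $W$, $Z_0$ and all messages. Let $\bar\zeta_j=\mathbb E[\zeta_{j,J}\mid\mathcal G_J]$. Messages after step $i$ are generated from $\mathcal G_i$-measurable variables and fresh randomness. Conditioning on them as well does not change $e_{j,i}$ or $f_{j,i}$. Also, $\zeta_{j,0}$ and $\Psi_{j,0}$ are centered and independent of $\mathcal G_J$. Telescoping gives

$$\bar\zeta_j=\sum_{i=1}^J\mathbb E[e_{j,i}\mid\mathcal G_J],\qquad\mathbb E[\Psi_{j,J}\mid\mathcal G_J]=\sum_{i=1}^J\mathbb E[f_{j,i}\mid\mathcal G_J].$$

Since $\alpha_j$ is $\mathcal G_J$-measurable, (12) and the inequalities of Cauchy–Schwarz and Jensen imply

$$\mathbb E\sum_j\big\{|\bar\zeta_j\alpha_j|^2+\alpha_j^{\rm T}\Psi_{j,J}\alpha_j\big\}\le CJ^2h\log p. \tag{13}$$

**Step 6: A van Trees inequality in the direction $\xi$.** We combine the van Trees argument (Gill and Levit, 1995) with the missing-information identity of Louis (1982). Because $\xi$ depends on the messages, we derive what we need directly.

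Let $\mathcal K$ be generated by $\mathcal F$, $D_0$, all $D_j^{(J)}$, and all messages. Given $\mathcal F$, $D_0$ and the $D_j^{(J)}$, the messages are independent of $W$. Given $\mathcal K$, the rows of $W$ are therefore independent Gaussian vectors with precision matrix

$$\Lambda=dI+\delta^2G_0G_0^{\rm T}+J\delta^2\sum_jG_jG_j^{\rm T}.$$

The negative gradient of the log posterior density is

$$U=(W-\mathbb E[W\mid\mathcal K])\Lambda=dW-\delta Z_0G_0^{\rm T}-\delta\sqrt J\sum_j\zeta_{j,J}G_j^{\rm T}.$$

Let $P$ be the projection onto $V^\perp$. The variables $P$, $v$ and $\xi$ are measurable for both $\mathcal K$ and $\mathcal G_J$, and $\langle\xi,v\rangle=|\xi|^2$. Conditioning on $\mathcal K$ gives

$$\mathbb E|U\xi|^2=d\,\mathbb E\,\xi^{\rm T}\Lambda\xi,\qquad\mathbb E\langle U\xi,PWv\rangle=\mathbb E\big[(d-\dim V)|\xi|^2\big]. \tag{14}$$

Let $\bar U=\mathbb E[U\mid\mathcal G_J]$. The second identity in (14) also holds with $\bar U$ in place of $U$. Given $\mathcal G_J$, the $\zeta_{j,J}$ are independent over $j$, so

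$$\mathbb E|(U-\bar U)\xi|^2=9dJ\delta^2\,\mathbb E\sum_j\big\{|\zeta_{j,J}\alpha_j|^2-|\bar\zeta_j\alpha_j|^2\big\}.$$

Subtracting this from the first identity in (14), we get

$$\frac{\mathbb E|\bar U\xi|^2}{d^2}=\mathbb E|\xi|^2+\frac{\delta^2}d\mathbb E|G_0^{\rm T}\xi|^2+\frac{9J\delta^2}d\,\mathbb E\sum_j\big\{|\bar\zeta_j\alpha_j|^2+\alpha_j^{\rm T}\Psi_{j,J}\alpha_j\big\}.$$

By (5), (13) and (3), the last two terms sum to at most $C\delta^2hJ^3\log p/d\le C/\log^2p$. Finally,

$$\mathbb E|PWv|^2\ge\frac2d\mathbb E\langle\bar U\xi,PWv\rangle-\frac{\mathbb E|\bar U\xi|^2}{d^2}\ge\mathbb E|\xi|^2-\frac{2\,\mathbb E\dim V}d-\frac C{\log^2p}.$$

This is (c). ∎

### B.3 Proof of Theorem 2

**The hard distributions.** Put $\eta=1/\log p$, so that $\tau=\eta\delta$. Let $g_1,\dots,g_{L+1},z_1,\dots,z_L$ be independent $\mathcal N(0,I_d)$ vectors. Define $w\in\mathbb R^p$ by the blocks

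$$w^{(1)}=g_1,\qquad w^{(t+1)}=g_{t+1}+\eta(\delta W_tg_t+z_t),\quad1\le t\le L. \tag{15}$$

Any remaining coordinates are independent $\mathcal N(0,1)$ variables. Given the $W_t$, we have $w\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is block tridiagonal with

$$\Sigma_{11}=I,\qquad\Sigma_{t+1,t}=\tau W_t,\qquad\Sigma_{t+1,t+1}=(1+\eta^2)I+\tau^2W_tW_t^{\rm T}.$$

Fix a unit vector $v_1\in\mathbb R^d$, and let $\mu=(v_1,0,\dots,0)\in\mathbb R^p$. Take $Y$ independent of $w$ as follows.

- *Linear model.* Let $Y\sim\mathcal N(0,1)$ and $X=Y\mu+w$. Then (2) holds with $c(\sigma)=(1+\mu^{\rm T}\Sigma^{-1}\mu)^{-1}$ and $\beta^*=c(\sigma)\Sigma^{-1}\mu$.
- *Logistic model.* Let $Y$ be uniform on $\{0,1\}$ and $X=(Y-1/2)\mu+w$. By Bayes' formula, (2) holds with $\beta^*=\Sigma^{-1}\mu$.

Let $\mathcal E_1$ be the event $\max_t\|W_t\|\le3$. By (10), it fails with probability at most $2Le^{-d/2}$. On $\mathcal E_1$, the map $(g_t)_t\mapsto(g_t+\tau W_{t-1}g_{t-1})_t$, with $g_0=0$, is within $1/2$ of the identity. Hence $I/4\preceq\Sigma\preceq3I$ and $|\beta^*|\le4$.

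On this event, $X^{\rm T}v$ is sub-Gaussian with variance proxy at most $4$ for each unit vector $v$, which gives Assumption 2. Its second moment is at least $1/4$. For a sufficiently large $x_0=x_0(R)$, the Cauchy–Schwarz inequality therefore gives

$$\mathbb E\big[(X^{\rm T}v)^2\mathbf 1\{|X^{\rm T}\beta|\le x_0\}\big]\ge1/8\qquad\text{for all }|\beta|\le R .$$

So Assumption 1 holds with $\rho_0=\min_{|x|\le x_0}\psi''(x)/8$. Assumption 3 holds in both models. Thus the law of $(X,Y)$ belongs to $\mathcal C$ on $\mathcal E_1$.

**The last block of $\beta^*$.** Block elimination shows that block $L+1$ of $\Sigma^{-1}\mu$ equals $y_{L+1}$, where $S_1=I$, $y_1=v_1$ and

$$S_{t+1}=(1+\eta^2)I+\tau^2W_t(I-S_t^{-1})W_t^{\rm T},\qquad y_{t+1}=-\tau S_{t+1}^{-1}W_ty_t .$$

We always have $S_t\succeq I$. On $\mathcal E_1$ we have $\|S_{t+1}-I\|\le\eta^2+\|S_t-I\|/4$, so $\|S_t-I\|\le2\eta^2$.

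Define $v_{t+1}=S_{t+1}^{-1}W_tv_t/|S_{t+1}^{-1}W_tv_t|$. The vector $v_t$ is parallel to $y_t$ and is determined by $W_1,\dots,W_{t-1}$. In particular, $W_tv_t\sim\mathcal N(0,I/d)$. The triangle inequality gives

$$|v_{t+1}-W_tv_t|\le\big|1-|W_tv_t|\big|+2\|I-S_{t+1}^{-1}\|\,|W_tv_t| .$$

The right side has $L^2$ norm at most $C/\log^2p$, where we use $\|I-S_{t+1}^{-1}\|\le1$ outside $\mathcal E_1$. Every random subspace $V$ therefore satisfies

$$\mathbb E\operatorname{dist}^2(v_{t+1},V)\ge\mathbb E\operatorname{dist}^2(W_tv_t,V)-C/\log^2p. \tag{16}$$

Let $\mathcal E$ be the event that $\mathcal E_1$ holds and $\min_t|W_tv_t|\ge3/4$. It has probability $1-o(1)$. On $\mathcal E$ we have $|y_{L+1}|\ge(\tau/2)^L$, and $c(\sigma)\ge1/5$ in the linear model. If $V$ is the span of block $L+1$ of an estimator $\widehat\beta$, then

$$|\widehat\beta-\beta^*|^2\ge\tfrac1{25}\kappa^{-L}\operatorname{dist}^2(v_{L+1},V)\qquad\text{on }\mathcal E. \tag{17}$$

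**Reduction to the game.** Take any $T$-round estimation protocol. For worker $j$, collect the vectors $g_t$ of its $n$ observations as the columns of $G_{j,t}$. Collect the vectors $\delta W_tg_t+z_t$ as the columns of $D_{j,t}$. Do the same for the master's $n^*$ observations, using the index $j=0$. Add a silent player $1$ with $n$ independent observations.

The matrices $G_{j,t}$ are independent of the $W_t$ and of the noise. By (10), they satisfy (4) with probability $1-o(1)$. Fix such values.

By (15), each player can build its sample from its matrices $G_{j,t}$ and $D_{j,t}$ and private randomness. The master's sample, broadcasts and output can be computed from public information. We obtain a protocol for the $L$-layer game with $T$ rounds of load $(p\bar M,b)$. Its output $V$ has dimension at most one.

**Removing all layers.** Append an empty round, which is light. Apply Lemma 6 for $t=L,L-1,\dots,1$, with $v=v_t$. After each application, consider the load that the lemma gives for the last round.

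- If it is light, treat that round as the final light round. Then $T'$ decreases by one.
- Otherwise, or if no round remains, append an empty round.

By (6), all loads satisfy $u\le2p\bar M$ and $\bar u+s\le2(b+s)$ throughout. A load that is not light has $u>s\ge1$. The alphabet has at most $2L+2$ letters. So the hypotheses of the lemma continue to hold.

Once a round has become round $T'$, each application multiplies its $u$ by $\vartheta$. After at most $k$ applications it is light, because $2p\bar M\vartheta^k\le s$.

In case (iii), one application suffices. Indeed, there $n^2\le p\le\bar M$ and $m\le mb/p\le\bar M$, so

$$\{2\vartheta(b+s)+1\}N\le Cn^2\log^2p\,\Big(\frac{mb}s+m\Big)\le Cp\bar M\log^2p\le ds .$$

In every case, $T'=0$ after $L-1$ applications. The last application therefore returns $V_{0,1}$. Combining Lemma 6(b), Lemma 6(c) and (16) over the $L$ layers gives

$$\mathbb E\big[\operatorname{dist}^2(v_{L+1},V)\mid(G_{j,t})\big]\ge\operatorname{dist}^2(v_1,V_{0,1})-CL/\log^2p .$$

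The first term on the right equals $1$ in cases (i) and (iii). In case (ii), its mean over $G_{0,1}$ is $1-n^*/d=1-o(1)$. All these distances are at most one, so

$$\mathbb E[\mathbf 1_{\mathcal E}\operatorname{dist}^2(v_{L+1},V)]\ge1-o(1)\ge1/2 .$$

The event $\mathcal E$ depends only on the $W_t$, and on it the data law belongs to $\mathcal C$. By (17),

$$\sup_{\mathcal C}\mathbb E|\widehat\beta-\beta^*|^2\ge\mathbb E\big[\mathbf 1_{\mathcal E}|\widehat\beta-\beta^*|^2\big]\ge\tfrac1{50}\kappa^{-L}.\qquad∎$$

## Appendix C. Proof of the Result in Section 3.3

**Proof of Theorem 4.** By Assumption 4, $\log(N/p)\asymp\log p$. Theorem 1 gives $T^*\le C\log p$ for every $M$. For $M\ge p\log^3p$, it also gives

$$T^*\le1+\frac{\log(N/p)}{\log\{M/(Cp\log^2p)\}}.$$

The denominator is at least $\frac14\log(M/p)$. Under the hypothesis of (c), it equals $(1-o(1))\log(M/p)$. This proves all the upper bounds, and shows that $T^*=o(\log p)$ in (c).

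If $T^*>\log p$, the lower bounds in (a) and (b) are immediate. Otherwise, Theorem 2 with $T=T^*$ gives

$$L\log\kappa\ge\log(N/p)-\log(50\log p)=(1-o(1))\log(N/p).$$

For (a), use case (i) or (ii), in which $L=kT^*+1$ and $\log\kappa\le C\log(2+M/p)$. For (b), use case (i), in which $\log\kappa\le C\log\log p$. For (c), use case (iii), in which $L=T^*+1$ and $\log\kappa=(1+o(1))\log(M/p)$. ∎
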